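# Accuracy Forces Label-Only Model Inversion

Claude

*Autonomous unpublished manuscript*

## Abstract

Label-only model inversion attacks reconstruct private data from a classifier's hard decisions. In experiments they rival whitebox attacks, and they work better on more accurate models. We prove counterparts of both observations for Gaussian clusters in a latent space, with no assumption on the architecture or the training algorithm.

Consider $n$ clusters in dimension $d$, with one training example each and signal-to-noise ratio $2C\log n$, where $C=1$ is the threshold for learning. Suppose that a classifier beats the best constant prediction by $A$. Our polynomial-time attack makes about $dn^C$ label queries and returns about $n^C$ vectors. For a fraction $A-o(1)$ of the training examples, one of these vectors has cosine about $1/\sqrt C$ with the example. This holds even if the classifier outputs a single bit. All four quantities are optimal, and whitebox access does not improve the guaranteed fraction, cosine or list size. At the threshold, the examples are recovered almost in full.

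## 1. Introduction

A classifier trained on faces or medical records may reveal them to those who query it. Model inversion (MI) attacks [2, 3] try to rebuild such records. The attacker may see the parameters (whitebox), the confidence scores (blackbox), or only the predicted class (label-only).

Kahla, Chen, Just and Jia [1] gave the first label-only attack, BREP-MI. It queries a sphere around a latent point and moves away from the points that receive the wrong label. They observed that it performs comparably to whitebox attacks and improves with the accuracy of the target. Their analysis compares the repulsion direction with the gradient of a linear or smooth model. It does not relate that direction to the private data, so it leaves open whether a carefully designed model could be accurate and still hide its data.

The same gap appears in the theory of memorization. Brown, Bun, Feldman, Smith and Talwar [4] showed that, on natural clustering tasks, every near-optimal model holds much information about individual training examples. They left efficient recovery of that information for future research.

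In this paper we show that, for Gaussian clusters, any constant advantage over guessing makes a classifier invertible through its labels, and we determine the cost. The attack, PEEL-REPEL, rests on two ideas. The first is that repulsion from the boundary of *any* set points toward a private cluster, provided that the set is common under the cluster and rare under the public prior. The rarer the set, the better the alignment. A binary classifier need not have a rare label, so the second idea is to build rare sets from it. We compute local repulsion directions, peel off their frequent components scale by scale, and use what remains as a much finer labeling.

The contributions are the following. **(1)** We prove an exact alignment bound between the repulsion direction and the private data, valid for every decision region (Theorem 1). **(2)** We give a polynomial-time, nonadaptive attack that inverts every classifier with nontrivial accuracy, for any number of labels (Theorem 2 and Corollary 3). **(3)** We prove matching lower bounds on its quality, coverage, list size and query count (Theorem 4).

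## 2. Related Work

**Model Inversion Attacks.** Zhang et al. [3] introduced generative priors for MI and related predictive power to vulnerability, without a guarantee for an efficient attack. Many reconstruction methods use the form of the model, such as the optimality conditions of a trained network [8], a kernel expansion [9], or a thresholded template comparison [10]. We use only its accuracy.

**Necessary Memorization.** Brown et al. [4] lower-bound the mutual information between the model and the data. Feldman, Kornowski and Lyu [5] extend such bounds to Gaussian clusters and larger samples, and [6] returns to the whole-example conjecture of [4] for near-optimal learners. These are information bounds. Levi and Dagan [7] obtain efficient reconstruction against every accurate learner in stochastic convex optimization, using a membership test and a hard distribution of polynomial support. Our examples are continuous, and our attacker sees only labels.

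**Techniques.** Extracting a short list of secrets from an arbitrary predictor goes back to Goldreich and Levin [11]. Smoothed gradients are used in [12, 13] to find a relevant subspace of a function. A subspace of polynomial dimension has exponentially many distinct directions, so this alone does not give a short list. Applying the inverse normal distribution function to the heat flow is an idea from Gaussian isoperimetry [14, 15]. Our peeling step is a variant of matching pursuit [16], Lemma 8 uses an exchangeability argument in the style of [17], and the decoys in our lower bounds resemble the chaff of the fuzzy vault [18].

## 3. Threat Model

**Attack goal.** The attacker outputs a list of unit vectors in the latent space $\mathbb R^d$. The list *matches* $x$ at level $c$ if some member $u$ has $\cos\angle(u,x)\ge c$. Section 5 shows that a list is unavoidable and explains how to select from it.

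**Model knowledge.** As in [1], a public generator maps latent vectors to inputs. We write $f(z)$ for the label predicted on the input generated from $z$. The attacker can only query $f$.

**Data knowledge.** The attacker knows the latent prior $N(0,I_d)$, the number $n$ of clusters, and the constant $C$ defined below. It has no private samples.

**Target models.** The map $f$ is any measurable classifier with finitely many labels. It may be randomized, independently across queries. This includes every stateless defense.

**Target labels.** Cluster $i$ has an arbitrary label $y_i$. The labels may all differ, as in face identification, or take two values, as in a diagnosis.

## 4. Algorithm Design

Throughout, $g,g',g_l$ are independent standard Gaussian vectors, and $\varphi,\Phi$ are the standard normal density and distribution function. Logarithms are natural and $L=\log n$. Asymptotics are for $n\to\infty$ with $C$ and $\varepsilon$ fixed.

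### 4.1. Problem Formulation

A test point from cluster $i$ is $\mu_i+g$, where $\mu_i$ is private. The *advantage* of $f$ is its accuracy minus that of the best constant prediction:
$$
\operatorname{adv}(f)=\frac1n\sum_i\Pr[f(\mu_i+g)=y_i]-\max_y\frac{|\{i:y_i=y\}|}{n}.
$$
We say that $f$ *notices* cluster $i$ if
$$
\Delta_i:=\Pr[f(\mu_i+g)=y_i]-\Pr[f(g)=y_i]\ge 1/L .
$$
The average of $\Pr[f(g)=y_i]$ over $i$ is at most the accuracy of the best constant. The average of $\Delta_i$ is therefore at least $\operatorname{adv}(f)$, and
$$
f\text{ notices at least }(\operatorname{adv}(f)-1/L)\,n\text{ clusters}. \tag{1}
$$

**The one-shot task.** Our main example uses the Gaussian clusters of [5], with one training example per cluster as in [4]. Cluster $i$ has an independent hidden identity $\psi_i\sim N(0,I_d)$, and its examples are $\sqrt\lambda\,\psi_i+\sqrt{1-\lambda}\,g$. The learner receives one labeled example $(x_i,y_i)$ from each cluster.

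Given the training set, a new example from cluster $i$ has law $N(\lambda x_i,(1-\lambda^2)I_d)$. We divide test points by $\sqrt{1-\lambda^2}$ and absorb this factor into the generator. A test point then becomes $\mu_i+g$, where
$$
\mu_i=\frac{\rho\,x_i}{\sqrt d},\qquad \rho^2=\frac{\lambda^2d}{1-\lambda^2}.
$$
We take $\rho^2=(2C+o(1))L$ and $d\ge L^2$. Then $\lambda\to0$, so $x_i$ is nearly orthogonal to $\psi_i$. Matching $x_i$ thus exposes the individual training example, which even full knowledge of its cluster would not reveal.

### 4.2. The PEEL-REPEL Algorithm

Fix $C\ge1$ and $0<\varepsilon<1/4$. Set $J=\lceil (C-1)/\varepsilon\rceil+4$ and $\zeta=L^{-3}$. For $1\le j\le J$ let
$$
N_j=\lceil n^{1+(j-2)\varepsilon}\rceil,\qquad M_j=\lceil n^{1+(j-3)\varepsilon}\rceil .
$$
Define thresholds downward from $j=J$ by
$$
\theta_J=\frac\zeta4,\qquad \xi_j=\frac{\theta_j^2}{8},\qquad \theta_{j-1}=\frac{\xi_j\zeta^2}{4J^2}. \tag{2}
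$$
They increase with $j$ and are all at least $L^{-O(1)}$. Finally, put $\tau=\xi_1$, $S=\lceil L^3/\tau^2\rceil$, $\sigma_0=1/L$ and $r=\sqrt{1-\sigma_0^2}$.

**Probes.** Given a sign $\chi(y)$ for each label $y$, a *probe* at $x$ is
$$
V=\frac1S\sum_{l=1}^S\chi\big(f(rx+\sigma_0g_l)\big)\,g_l .
$$
A *fine probe* $V^*$ uses $dS$ terms instead.

**Peeling.** We create vectors called *atoms* in $J$ epochs. To peel $V$, go through the atoms once, in order of creation. At an atom $w$ of epoch $j$, if $|\langle V,w\rangle|\ge2\xi_j$, make the *step*
$$
V\leftarrow V-\xi_j\operatorname{sign}(\langle V,w\rangle)\,w .
$$
Write $V_j$ for the result after epochs $1,\dots,j$.

A *fresh residual* is made as follows. Draw $x\sim N(0,I_d)$, and take a probe $V$ and a fine probe $V^*$ at $x$. Peel $V$ by the existing atoms to obtain $V'$, and return $V^*-(V-V')$.

> **Algorithm 1 (PEEL-REPEL).** Run the following $\lceil L\rceil$ times independently and return all outputs.
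>
> 1. Choose independent uniform signs $\chi(y)$.
> 2. **Peel.** For $j=1,\dots,J$, choose $K_j$ uniformly from $\{0,\dots,N_j-1\}$. Create the $K_j$ atoms of epoch $j$ one after another, each as a fresh residual. Then draw $M_j$ more fresh residuals, the *guards* of epoch $j$. Guards are never used for peeling.
> 3. **Define tests.** A probe is *$j$-isolated* if $|\langle V_j,v\rangle|<2\xi_j$ for every guard $v$ of epoch $j$. Set $T_{j,w}=1$ if the probe is $j$-isolated and $|\langle V_j,w\rangle|\ge2\theta_j$, and $T_{j,w}=0$ otherwise. Let $\mathcal T$ consist of the tests $T_{j,w}$ with $1\le j<J$ and $w$ an atom of epoch $j+1$. A *call* at $x$ takes one new probe and evaluates all of $\mathcal T$.
> 4. **Repel.** Repeat for $\lceil n^\varepsilon\rceil$ rounds:
>    - Draw $\sigma$ uniformly from $(0,1)$ and put $t=1-\sigma^2$.
>    - Draw $\lceil n^{Ct}\rceil$ centers $z\sim N(0,tI_d)$.
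>    - Around each center, make $N=\lceil dn^{C\sigma^2+\varepsilon}\rceil$ calls at points $z+\sigma g_l$.
>    - For each center and each $T\in\mathcal T$ that fires on at least a fraction $n^{-C\sigma^2-\varepsilon}$ of its calls, output the unit vector along $\sum_l T(z+\sigma g_l)\,g_l$.

No query depends on an earlier answer. Each query, taken alone, is distributed exactly as the public prior.

### 4.3. Attack Justification

For measurable $h:\mathbb R^d\to[0,1]$, define
$$
p(z,\sigma)=\mathbb E\,h(z+\sigma g),\qquad D(z,\sigma)=\mathbb E[h(z+\sigma g)\,g].
$$
Since $\mathbb Eg=0$, we also have $D=-\mathbb E[(1-h(z+\sigma g))g]$. So $D$ is the repulsion direction of [1], with Gaussian noise in place of a sphere of radius $\sigma\sqrt d$.

**Theorem 1.** *Let $\rho\ge1$, $\|\mu\|\le\rho$, and $\alpha=\mathbb Eh(g)\in(0,1)$. Suppose that $a,\delta>0$ satisfy*
$$
\mathbb Eh(\mu+g)\ge\Phi\big(\Phi^{-1}(\alpha)+a\big)+\delta .
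$$
*Put $\eta=\delta/(4\rho)$. Draw $\sigma$ uniformly from $(0,1)$, set $t=1-\sigma^2$, and draw $z\sim N(t\mu,tI_d)$. With probability at least $2\eta$,*
$$
\langle D,\mu\rangle>a\|D\|,\qquad \|D\|\ge\eta p,\qquad p\ge\Phi\Big(-a\sigma-\sqrt{2\log(1/\eta)}\Big). \tag{3}
$$

Thus a region with true and false acceptance rates $\beta>\alpha$ yields every alignment below $\Phi^{-1}(\beta)-\Phi^{-1}(\alpha)$. A halfspace yields exactly this value, so the bound is sharp. The last two inequalities in (3) ensure that $D$ can be estimated.

Our main result needs no rare label.

**Theorem 2.** *Fix $C\ge1$ and $0<\varepsilon<1/4$. There is $B=B(C,\varepsilon)>0$ for which the following holds. Let $\mu_1,\dots,\mu_n$ be nonzero vectors with*
$$
\max_i\|\mu_i\|^2\le(2C+o(1))L,\qquad \max_{i\ne k}|\cos\angle(\mu_i,\mu_k)|\le L^{-B}.
$$
*For every classifier $f$, Algorithm 1 makes at most $dn^{C+4\varepsilon}$ queries and runs in time polynomial in $n$ and $d$. With probability $1-o(1)$, it returns at most $n^{C+5\varepsilon}$ unit vectors, and for all but $o(n)$ of the noticed clusters $i$, some returned $u$ satisfies*
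$$
\langle u,\mu_i\rangle\ge\sqrt{(2-7\varepsilon)\log n}.
$$

**Corollary 3.** *Consider the one-shot task with $d\ge L^{2B+2}$, and let $f$ be the output of any learner. With probability $1-o(1)$, the list matches at least $(\operatorname{adv}(f)-o(1))\,n$ training examples at level $\sqrt{(1-4\varepsilon)/C}$.*

The proofs are in Appendices A and B.

Accurate learners exist as soon as $\rho-\sqrt{2L}\to\infty$ (Appendix C), which is compatible with $C=1$. In that case every classifier with constant advantage gives up a constant fraction of its training examples, at a cosine as close to 1 as desired. If $C<1$, the inequality in Theorem 2, applied with parameter 1 and small $\varepsilon$, cannot hold for any cluster. So no classifier has constant advantage below the threshold.

## 5. Evaluation

We evaluate the attack against the best possible one, asking four questions. Can a whitebox attacker guarantee (1) a higher cosine, (2) more examples, or (3) a shorter list? And (4) can a label-only attacker use fewer queries? Each answer is negative.

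**Theorem 4.** *Consider the one-shot task with $C>1$ and any labels, and fix $\varepsilon>0$. Attackers have unlimited computation and output at most $e^{o(d)}$ vectors. All counts below are expectations.*

1. *Some learner has accuracy $1-o(1)$, yet every whitebox attacker matches only $o(n)$ examples at level $1/\sqrt C+\varepsilon$.*
2. *Let $A\ge0$ be at most the error of the best constant prediction. Some learner has advantage at least $A-o(1)$, yet every whitebox attacker matches at most $(A+o(1))n$ examples at level $\varepsilon$.*
3. *Some learner has accuracy $1-o(1)$, yet every whitebox attacker with at most $n^{C-\varepsilon}$ outputs matches only $o(n)$ examples at level $\varepsilon$.*
4. *Against the learner of part 3, every label-only attacker with at most $dn^{C-\varepsilon}$ adaptive queries matches only $o(n)$ examples at level $\varepsilon$.*

The proof is in Appendix C.

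**Comparison with Whitebox Attacks.** By parts 1–3, labels give the same guarantees as parameters, in the worst case over learners of a given accuracy. A particular model may still leak more through its parameters.

**Limited Query Budget.** Part 4 and Corollary 3 give a sharp transition at $dn^{C}$ queries. Below this exponent no constant correlation can be guaranteed. Above it the optimal correlation is attained.

**Selecting from the List.** Suppose the attacker has $k$ examples of cluster $i$ that were not used in training. Given the training set, their rescaled mean is $\bar z=\mu_i+sg$, where $s^2\le1/k+\lambda$ and $g$ is independent of the list. Choosing the $u$ that maximizes $\langle u,\bar z\rangle$ loses at most $2s\max_u|\langle u,g\rangle|$ in alignment, which is $O(s\sqrt{CL})$ with high probability. The loss in cosine is thus $O(k^{-1/2})+o(1)$. A constant number of other examples therefore selects a single reconstruction, although $\bar z$ itself is nearly orthogonal to $x_i$.

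## 6. Conclusion

For Gaussian clusters, accuracy alone forces label-only inversion, and boundary repulsion combined with peeling achieves the optimal exponents. No choice of architecture, training procedure or stateless output perturbation avoids this.

The result has limits. It concerns isotropic latent clusters with logarithmic signal-to-noise ratio, and Theorem 4 shows that the cost must grow as the clusters separate. Theorem 2 is asymptotic, and our exponent $B$ is exponential in $C/\varepsilon$. Defenses that keep state across queries are not covered.

## Appendix

We use two standard facts.

**Lemma 5.** *If $0\le h\le1$ and $\mathbb Eh(\nu+g)\ge\beta>0$, then*
$$
\mathbb Eh(g)\ge\frac\beta2\exp\Big(-\frac{\|\nu\|^2}{2}-\|\nu\|\sqrt{2\log(2/\beta)}\Big).
$$

*Proof.* We have $\mathbb Eh(g)=\mathbb E[h(\nu+g)e^{-\|\nu\|^2/2-\langle\nu,g\rangle}]$. The event $\langle\nu,g\rangle>\|\nu\|\sqrt{2\log(2/\beta)}$ has probability at most $\beta/2$. Restrict the expectation to its complement. ∎

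**Lemma 6.** *Let $w,v_1,\dots,v_k$ have norm at most 1. If $|\langle v_i,w\rangle|\ge\theta$ for all $i$ and $|\langle v_i,v_l\rangle|\le\theta^2/2$ for $i\ne l$, then $k\le2/\theta^2$.*

*Proof.* For suitable signs, $k^2\theta^2\le\|\sum_i\pm v_i\|^2\le k+k^2\theta^2/2$. ∎

## A. Bounding the Repulsion Direction

### A.1. The Exact Direction

*Proof of Theorem 1.* Regard $p$ as a function of $(t,z)$, with $\sigma=\sqrt{1-t}$. For $t<1$ it is smooth, takes values in $(0,1)$, and satisfies
$$
\partial_tp+\tfrac12\Delta p=0,\qquad \nabla p=D/\sigma .
$$
Hence $q=\Phi^{-1}(p)$ satisfies $\partial_tq+\frac12\Delta q=\frac12q\|\nabla q\|^2$.

Put $s=\sigma\|\nabla q\|=\|D\|/\varphi(q)$. Among $[0,1]$-valued functions of $g$ with mean $p$, the correlation with a unit linear form is maximized by a halfspace, for which it equals $\varphi(q)$. Therefore $s\le1$.

Let $\kappa=\langle D,\mu\rangle/\|D\|$, with $\kappa=0$ if $D=0$. Consider the potential $U=\Phi(q+a\sigma)$. Since $\partial_t\sigma=-1/(2\sigma)$,
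$$
\begin{aligned}
\Big(\partial_t+\mu\cdot\nabla+\tfrac12\Delta\Big)U
&=\varphi(q+a\sigma)\Big[\langle\mu,\nabla q\rangle-\frac a{2\sigma}-\frac{a\sigma}2\|\nabla q\|^2\Big]\\
&=\frac{\varphi(q+a\sigma)}\sigma\Big[s\kappa-\frac a2(1+s^2)\Big]\le\frac\Psi\sigma,
\end{aligned}
$$
where $\Psi=\varphi(q+a\sigma)\,s\,(\kappa-a)$ is bounded.

Let $W_t$ be a standard Brownian motion. Apply Itô's formula along $X_t=t\mu+W_t$ on $[0,T]$, with $T<1$. The gradient of $U$ is bounded there, so the stochastic integral has mean zero. At the start, $U(0,0)=\Phi(\Phi^{-1}(\alpha)+a)$. At the end,
$$
\mathbb EU(T,X_T)\ge\mathbb Ep(T,X_T)=\mathbb Eh(T\mu+g),
$$
which tends to $\mathbb Eh(\mu+g)$ as $T\to1$. Consequently
$$
\delta\le\int_0^1\mathbb E\Psi(t,X_t)\,\frac{dt}\sigma=2\int_0^1\mathbb E\Psi(t,X_t)\,d\sigma .
$$

So $\Psi$ has mean at least $\delta/2$ under the law of $(\sigma,z)$ in the theorem. Since $\Psi\le\rho\varphi(0)\le\rho/2$, the event $\Psi\ge\delta/4$ has probability at least $\delta/(2\rho)=2\eta$. On this event $\kappa>a$, which is the first claim of (3), and
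$$
s\,\varphi(q+a\sigma)\ge\eta .
$$
As $s\le1$, this gives $|q+a\sigma|\le\sqrt{2\log(1/\eta)}$, and the third claim follows.

For the second claim, if $q\ge0$ then $\|D\|=s\varphi(q)\ge s\varphi(q+a\sigma)\ge\eta\ge\eta p$. If $q<0$, use $s\ge\eta/\varphi(0)$ to get $\|D\|\ge\eta e^{-q^2/2}\ge\eta\Phi(q)=\eta p$. ∎

### A.2. The Estimated Direction

For a randomized test $T$, write $\alpha_T=\mathbb ET(g)$.

**Proposition 7.** *Run step 4 on a fixed finite family $\mathcal T$ of randomized tests. It makes at most $8dn^{C+2\varepsilon}$ calls, and its expected number of outputs is at most $4n^{C+2\varepsilon}\sum_T\alpha_T$.*

*Fix $0<\gamma\le1$. Suppose that $\|\nu\|^2\le(2C+o(1))L$, and that some $T\in\mathcal T$ has $\alpha_T\le n^{-\gamma}$ and $\beta:=\mathbb ET(\nu+g)\ge L^{-O(1)}$. Then with probability $1-o(1)$, some output satisfies $\langle u,\nu\rangle\ge\sqrt{(2\gamma-o(1))L}$.*

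*Proof.* The number of calls follows from $t+\sigma^2=1$. Given $\sigma$, each point $z+\sigma g_l$ is standard Gaussian. By Markov's inequality, $T$ produces an output at a given center with probability at most $\alpha_Tn^{C\sigma^2+\varepsilon}$. Summing over tests, centers and rounds bounds the number of outputs.

Now apply Theorem 1 to $h(x)=\mathbb ET(x)$ and $\nu$, with $\rho=\sqrt{3CL}$, $\delta=\beta/2$ and
$$
a=\Phi^{-1}(\beta/2)-\Phi^{-1}(n^{-\gamma})=\sqrt{(2\gamma-o(1))L}.
$$
Here $\eta\ge L^{-O(1)}$. Call $(\sigma,z)$ *good* if (3) holds. Since $\gamma\le C$, a good pair has $p\ge n^{-C\sigma^2-o(1)}$.

For a set of $\sigma$ of measure at least $\eta$, the good $z$ have probability at least $\eta$ under $N(t\nu,tI_d)$. Apply Lemma 5 to $z/\sqrt t$, whose mean is $\sqrt t\,\nu$. It shows that the good $z$ have probability at least $n^{-Ct-o(1)}$ under $N(0,tI_d)$. Each round thus contains a good center with probability $n^{-o(1)}$, and some round contains one with probability $1-o(1)$.

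Condition on the radii and centers, and take the first good center. There $Np\ge dn^{\varepsilon-o(1)}$. By Chebyshev's inequality, $T$ fires on at least a fraction $p/2\ge n^{-C\sigma^2-\varepsilon}$ of the calls with probability $1-o(1)$.

Jensen's inequality for the density $h(z+\sigma g)/p$, together with $\mathbb Ee^{\|g\|^2/4}=2^{d/2}$, gives
$$
\mathbb E\big[h(z+\sigma g)\|g\|^2\big]\le p\,\big(2d+4\log(1/p)\big).
$$
The unbiased estimate $\widehat D=N^{-1}\sum_lT(z+\sigma g_l)g_l$ therefore satisfies
$$
\frac{\mathbb E\|\widehat D-D\|^2}{\|D\|^2}\le\frac{2d+4\log(1/p)}{Np\,\eta^2}\le n^{-\varepsilon+o(1)}.
$$
With probability $1-o(1)$, the output $u$ is within $o(1)$ of $D/\|D\|$. Then $\langle u,\nu\rangle\ge a-o(\sqrt L)$. ∎

## B. From Arbitrary Labels to Rare Tests

In B.1–B.3 we study one repetition of Algorithm 1, conditional on $\chi$.

### B.1. Removing the Estimation Error

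The mean of a probe at $x$ is
$$
Y(x)=\mathbb E\big[\chi(f(rx+\sigma_0g))\,g\big],\qquad \|Y(x)\|\le\sqrt{2/\pi}<0.8 .
$$
For fixed $w$ with $\|w\|\le1$, each term averaged in $\langle V,w\rangle$ is bounded in absolute value by $|\langle g_l,w\rangle|$, so it is subgaussian. Hoeffding's inequality gives an absolute constant $c_0>0$ such that, for large $n$,
$$
\Pr\big[|\langle V-Y(x),w\rangle|>\tau\big]\le2e^{-c_0S\tau^2}\le e^{-L^2}. \tag{4}
$$
A union bound over a $1/2$-net of the sphere, of size at most $5^d$, likewise gives
$$
\Pr\big[\|V^*-Y(x)\|>\tau\big]\le e^{-L^2}. \tag{5}
$$

A *sample* $\omega$ consists of a point $x$ and a probe at $x$. Whenever peeling subtracts a vector from the probe, subtract the same vector from $Y(x)$. Call the result the *true residual*, and denote it by $Y_j(\omega)$ after epoch $j$. Thus $Y_0(\omega)=Y(x)$.

For the analysis, define an *ideal run* by two changes:

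- Every inner product of a partly or fully peeled probe with a vector is moved to the nearest value within $\tau$ of the corresponding inner product of the true residual.
- Every fine probe is moved to the nearest point within $\tau$ of $Y(x)$.

Consider an ideal step in epoch $j$ along an atom $w$ of norm at most 1. The true inner product has the observed sign and magnitude at least $2\xi_j-\tau\ge\xi_j$. The step therefore lowers the squared norm of the true residual by at least $2\xi_j^2-\xi_j^2=\xi_j^2$. Each atom or guard lies within $\tau$ of a true residual. By induction, all true residuals, atoms and guards have norm at most 1. Moreover, for every sample,
$$
\text{epoch }j\text{ makes at most }\xi_j^{-2}\text{ steps}, \tag{6}
$$
$$
Y_{j-1}(\omega)-Y_j(\omega)=\sum_{w\text{ atom of epoch }j}c_w(\omega)\,w,\qquad \sum_w|c_w(\omega)|\le\xi_j^{-1}. \tag{7}
$$

Step 2 uses $n^{O(1)}$ fine probes and inner products, and each inner product involves a vector fixed before the probe was drawn. By (4) and (5), the real and ideal runs produce the same atoms and guards except with probability $n^{O(1)}e^{-L^2}$. Given these vectors, a real and an ideal call at any point agree except with probability $n^{O(1)}e^{-L^2}$. We work with the ideal run until B.4.

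### B.2. The Guards

**Lemma 8.** *Condition on all atoms, and let $w$ be a vector of norm at most 1 determined by them. For $1\le j\le J$,*
$$
\mathbb E_{\rm guards}\,\alpha_{T_{j,w}}\le\frac{2}{\theta_j^2M_j}.
$$

*Proof.* Take a sample at a standard Gaussian point, together with the $M_j$ samples that generate the guards of epoch $j$. No atom depends on a guard, so their $M_j+1$ true residuals after epoch $j$ are independent and identically distributed.

Call one of these residuals *special* if two conditions hold. Its inner product with $w$ has magnitude at least $\theta_j$, and its inner product with each of the other residuals has magnitude at most $\theta_j^2/2$. By Lemma 6, at most $2/\theta_j^2$ residuals are special.

If the test fires, the first residual is special, because $2\theta_j-\tau\ge\theta_j$ and $2\xi_j+2\tau\le\theta_j^2/2$. By symmetry this has probability at most $2/(\theta_j^2(M_j+1))$. ∎

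**Lemma 9.** *Let $\omega$ be a sample whose point has any fixed law, drawn independently of step 2. Over $\omega$ and step 2,*
$$
\Pr[\omega\text{ is not }j\text{-isolated}]\le\frac{M_j}{\xi_j^2N_j}\le n^{-\varepsilon+o(1)}.
$$

*Proof.* Imagine continuing epoch $j$ until it has $N_j$ atoms, and let $\pi_k$ be the probability that its $k$th atom causes a step on $\omega$. By (6), $\sum_k\pi_k\le\xi_j^{-2}$.

Given $K_j=k$, a guard is generated exactly as atom $k+1$ would be. It violates isolation exactly when that atom would cause a step. So each guard violates isolation with probability $N_j^{-1}\sum_k\pi_k$. Take a union bound over the guards. ∎

### B.3. Finding a Rare Test

Write $\hat\mu_i=\mu_i/\|\mu_i\|$. Call cluster $i$ *blocked* if some atom $w$ of epoch 1 has $|\langle w,\hat\mu_i\rangle|\ge\xi_1\zeta$. Choose $B$ so that $L^{-B}\le(\xi_1\zeta)^2/2$ for large $n$. By Lemma 6, the number of blocked clusters is always at most
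$$
2N_1/(\xi_1\zeta)^2\le n^{1-\varepsilon+o(1)}. \tag{8}
$$

Let $P(v)=\mathbb E\chi(f(v+g))$, and say that $\chi$ *suits* cluster $i$ if $|P(\mu_i)-P(0)|\ge1/L$.

**Lemma 10.** *Suppose that $\chi$ suits $i$. There is $t_0\in[0,1]$ such that $\nu=t_0\mu_i/r$ has the following property. With probability $1-o(1)$, either $i$ is blocked, or some $T\in\mathcal T$ satisfies*
$$
\alpha_T\le n^{-1+5\varepsilon/2},\qquad \mathbb ET(\nu+g)\ge\theta_1/2 .
$$

*Proof.* By the mean value theorem, $|\langle\nabla P(t_0\mu_i),\mu_i\rangle|\ge1/L$ for some $t_0\in[0,1]$. Let $\omega$ be a sample at $\nu+g'$, and put $m_j=\mathbb E_\omega Y_j(\omega)$. These means depend on the atoms but not on the guards. We show that $m_1$ is large, that $m_J$ is small, and that a drop between them produces the test.

By Lemma 9 and Markov's inequality, with probability $1-o(1)$ over step 2,
$$
\Pr_\omega[\omega\text{ is not }j\text{-isolated}]\le n^{-\varepsilon/2}\quad\text{for all }j.
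$$
Assume this holds. If $\|w\|\le1$ and $|\langle m_j,w\rangle|\ge4\theta_j$, then $|\langle Y_j(\omega),w\rangle|\ge3\theta_j$ with probability at least $\theta_j$, since this quantity never exceeds 1. As $\tau\le\theta_j$, we obtain
$$
|\langle m_j,w\rangle|\ge4\theta_j\quad\Longrightarrow\quad \mathbb ET_{j,w}(\nu+g)\ge\theta_j-n^{-\varepsilon/2}\ge\theta_j/2 . \tag{9}
$$

*The first epoch.* Gaussian integration by parts and $r^2+\sigma_0^2=1$ give $m_0=\sigma_0\nabla P(r\nu)$. Hence
$$
|\langle m_0,\hat\mu_i\rangle|\ge\frac1{L^2\|\mu_i\|}\ge3\zeta .
$$
If $i$ is not blocked, (7) gives $|\langle m_0-m_1,\hat\mu_i\rangle|\le\zeta$. Therefore $\|m_1\|\ge2\zeta$.

*The last epoch.* Let $w=m_J/\|m_J\|$, or $w=0$ if $m_J=0$. The test $T_{J,w}$ is used only in the analysis. Since $M_J\ge n^{C+\varepsilon}$, Lemma 8 and Markov's inequality give $\alpha_{T_{J,w}}\le n^{-C-\varepsilon/2}$ with probability $1-o(1)$. If $\|m_J\|\ge\zeta=4\theta_J$, then (9) and Lemma 5 give $\alpha_{T_{J,w}}\ge n^{-C-o(1)}$, a contradiction. So $\|m_J\|<\zeta$ with probability $1-o(1)$.

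*An intermediate epoch.* If $\|m_1\|\ge2\zeta$ and $\|m_J\|<\zeta$, then $\|m_j\|-\|m_{j+1}\|\ge\zeta/J$ for some $1\le j<J$. For this $j$,
$$
\langle m_j-m_{j+1},m_j\rangle\ge\|m_j\|\big(\|m_j\|-\|m_{j+1}\|\big)\ge\zeta^2/J^2 .
$$
Averaging (7) over $\omega$ writes $m_j-m_{j+1}$ as a combination of atoms of epoch $j+1$, with total absolute weight at most $\xi_{j+1}^{-1}$. By (2), one of these atoms $w$ satisfies
$$
|\langle m_j,w\rangle|\ge\xi_{j+1}\zeta^2/J^2=4\theta_j .
$$
Choose the first such pair $(j,w)$. The test $T_{j,w}$ belongs to $\mathcal T$, and (9) gives the required firing probability. The choice depends only on the atoms, so Lemma 8 applies. With probability $1-o(1)$ it yields $\alpha_{T_{j,w}}\le n^{\varepsilon/2}/M_j\le n^{-1+5\varepsilon/2}$. ∎

### B.4. Proofs of Theorem 2 and Corollary 3

*Cost.* Since $N_J\le2n^{C+3\varepsilon}$, step 2 uses at most $dn^{C+3\varepsilon+o(1)}$ queries. Each call in step 4 uses $S=L^{O(1)}$ queries. All repetitions together therefore use at most $dn^{C+4\varepsilon}$. There are $n^{O(1)}$ atoms and guards, so the running time is polynomial.

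*List size.* By Lemma 8,
$$
\mathbb E\sum_{T\in\mathcal T}\alpha_T\le\sum_{j<J}\frac{2N_{j+1}}{\theta_j^2M_j}\le n^{2\varepsilon+o(1)}.
$$
By B.1, with probability $1-o(1)$ the real atoms and guards equal the ideal ones in every repetition. The firing probabilities of the real and ideal tests then differ by at most $n^{O(1)}e^{-L^2}$. Proposition 7 and Markov's inequality bound the list by $n^{C+5\varepsilon}$ with probability $1-o(1)$.

*Recovery.* Fix a noticed cluster $i$. Given all signs other than $\chi(y_i)$, the difference $P(\mu_i)-P(0)$ equals a constant plus $\chi(y_i)\Delta_i$. So $\chi$ suits $i$ with probability at least $1/2$, and some repetition has suitable signs with probability $1-o(1)$.

Take the first such repetition. By Lemma 10, with probability $1-o(1)$, either $i$ is blocked in it or some real test meets the hypotheses of Proposition 7 with $\gamma=1-3\varepsilon$. In the latter case, with probability $1-o(1)$, an output satisfies $\langle u,\nu\rangle\ge\sqrt{(2-6\varepsilon-o(1))L}$. In particular $t_0>0$, and
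$$
\langle u,\mu_i\rangle=\frac r{t_0}\langle u,\nu\rangle\ge\sqrt{(2-7\varepsilon)L}.
$$
All error bounds are uniform in $i$ and $f$. By (8), only $o(n)$ clusters are blocked over all repetitions. The expected number of noticed clusters that are missed is thus $o(n)$, and Markov's inequality proves Theorem 2. ∎

For Corollary 3, the $x_i$ are independent standard Gaussians. With probability $1-o(1)$, all have squared norm $(1+o(1))d$. The spherical cap bound gives
$$
\Pr\big[|\cos\angle(x_i,x_k)|>L^{-B}\big]\le2e^{-dL^{-2B}/2}\le2e^{-L^2/2}.
$$
By a union bound, the hypotheses of Theorem 2 hold with probability $1-o(1)$. Divide its conclusion by $\|\mu_i\|$ and use (1). ∎

## C. Proof of the Lower Bounds

Each learner below stores a table of $K\le n^{O(1)}$ labeled vectors, which are independent standard Gaussians. On input $z$ it returns the label of the stored $v$ with the highest score $\langle v,z\rangle/\sqrt d$. A whitebox attacker sees the table. We write $O_P(1)$ for a quantity bounded in probability.

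Let $z=\mu_i+g$. Since $d\ge L^2$, we have $\|z\|/\sqrt d=1+O_P(1)/L$. The stored vectors that are independent of $z$ therefore all score at most $\sqrt{2\log K}+O_P(1)$. A stored vector $cx_i+\sqrt{1-c^2}\,g'$ scores $c\rho+O_P(1)$. So the learner has accuracy $1-o(1)$ if it stores one such vector for each cluster and
$$
c\rho-\sqrt{2\log K}\to\infty. \tag{10}
$$

*Part 1.* Put $c=1/\sqrt C+\varepsilon/2$. If $c\ge1$ there is nothing to hide, and the learner can store the examples. Otherwise store $v_i=cx_i+\sqrt{1-c^2}\,g_i$ with label $y_i$. Condition (10) holds with $K=n$.

Given the table, $x_i=cv_i+\sqrt{1-c^2}\,g'$, where $g'$ is independent of the attacker's list. Over $e^{o(d)}$ unit vectors, $\max_u|\langle u,g'\rangle|=o(\sqrt d)$ with probability $1-o(1)$. Every cosine with $x_i$ is then at most $c+o(1)$.

*Part 2.* Let $y^*$ be a most frequent label. Store $\lfloor An\rfloor$ examples whose labels differ from $y^*$, and answer $y^*$ unless some score exceeds $(\rho+\sqrt{2L})/2$. The estimates above show that the stored clusters and the clusters labeled $y^*$ are classified correctly with probability $1-o(1)$. The advantage is thus at least $A-o(1)$.

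Every other example is independent of the table. It is matched at level $\varepsilon$ with probability at most $e^{o(d)}e^{-\varepsilon^2d/2}=o(1)$.

*Part 3.* Decreasing $\varepsilon$ strengthens parts 3 and 4, so assume $\varepsilon<C-1$. Let $H=\lceil n^{C-1-\varepsilon/2}\rceil$. For each $i$, store $x_i$ and $H-1$ independent Gaussian decoys in random order, all with label $y_i$. Condition (10) holds with $c=1$ and $K=nH$.

The positions of the true examples are independent of the table. Hence
$$
\mathbb E[\text{examples matched}]=\frac1H\,\mathbb E[\text{stored vectors matched}]. \tag{11}
$$
Since $\log K=o(d)$, with probability $1-o(1)$ all pairwise cosines in the table have magnitude at most $\varepsilon^2/2$. By Lemma 6, a list of size $n^{C-\varepsilon}$ then matches at most $2n^{C-\varepsilon}/\varepsilon^2=o(K)$ stored vectors. Apply (11).

*Part 4.* Fix the attacker's coins, and let $Q\le dn^{C-\varepsilon}$ bound its number of queries. Each answer takes at most $n$ values, so the attacker has at most $n^Q=e^{o(dK)}$ possible output lists.

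A fixed list matches the stored vectors independently, each with probability at most $e^{o(d)}e^{-\varepsilon^2d/2}\le e^{-\varepsilon^2d/4}$. For any fixed $b>0$, the probability that some possible list matches at least $bK$ stored vectors is at most
$$
e^{o(dK)}\cdot2^K\cdot e^{-b\varepsilon^2dK/4}=o(1).
$$
The attacker therefore matches $o(K)$ stored vectors in expectation, and (11) completes the proof of Theorem 4. ∎
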